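# The number of inhibitory neurons needed to stabilize a Dale network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many inhibitory neurons are needed, in the worst case, to stabilize recurrent excitation. The setting is a threshold-linear network that obeys Dale's law, has no self-connections, and receives constant nonnegative inputs. For every matrix $A$ of excitatory weights, at most $\|A\|_F^2$ inhibitory neurons, with suitably chosen and possibly very large weights, make the network converge exponentially to a unique fixed point for each input. This number depends neither on the size of the network nor on how slow the inhibition is, and it is optimal for every non-integer value of $\|A\|_F^2$. Stabilization is possible with a prescribed set of inhibited neurons exactly when the uninhibited subnetwork has spectral radius below one. Finally, for large uniformly coupled networks, the critical excitatory gain that $k$ inhibitory neurons with relative time constant $\tau$ can stabilize is $1+k(1+1/\tau)$.

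**Keywords.** Dale's law, threshold-linear networks, inhibition-stabilized networks, combinatorial neural codes

**MSC codes.** 92B20, 93D30

## 1. Introduction

We study the stabilization of strong recurrent excitation in threshold-linear networks that obey Dale's law, so that each neuron is either excitatory or inhibitory. Cortical circuits are thought to be *inhibition-stabilized*: their excitatory subnetwork would be unstable on its own [11, 14].

Milićević and Itskov [9] described the combinatorial code of a Dale network, that is, the patterns of active excitatory neurons at its fixed points. They showed that this code ignores the strengths of the inhibitory synapses, and that one inhibitory neuron can stand in for all of them. They proved stability of the fixed points when the synaptic matrix has Frobenius norm below one. Other criteria for global stability appear in [3, 10], and Retnaraj, Betteti, Bullo and Cortés [12] recently proved that Lyapunov diagonal stability suffices. Each of these criteria forces the excitatory subnetwork to be stable by itself, so none applies to an inhibition-stabilized network. In that regime, two-population models require sufficiently fast inhibition [1, 14]. For large networks, stabilizing inhibition has been found by numerically optimizing the linearized dynamics [8].

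We ask whether an *arbitrary* excitatory network can be made globally stable for all nonnegative inputs at once, and how many inhibitory neurons this takes. It turns out that this is always possible, even with slow inhibition. The squared Frobenius norm of the excitatory weights is a sharp bound on the number of neurons. The weak coupling threshold of [9] is the point below which this bound equals zero.

Section 2 sets up the model. Section 3 states the results, Section 4 discusses their limitations, and Section 5 contains the proofs. Appendix A supplies a reduction used in the stability arguments.

## 2. Preliminaries: Dale networks and their stable codes

Consider excitatory neurons $\mathcal E=\{1,\dots,n\}$ with rates $x\in\mathbb R^n_{\ge0}$, and $k$ inhibitory neurons with rates $y\in\mathbb R^k_{\ge0}$. The dynamics are

$$
\dot x=-x+[Ax-Py+b_{\mathcal E}]_+,\qquad T\dot y=-y+[Qx-Ry+b_{\mathcal I}]_+ . \tag{1}
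$$

Here $[\cdot]_+=\max(0,\cdot)$ acts entrywise, and the input $b=(b_{\mathcal E},b_{\mathcal I})$ is constant and nonnegative. The matrices $A,P,Q,R$ are entrywise nonnegative, and $A$ and $R$ have zero diagonal. We call $A$ an *excitatory matrix* and

$$W=\begin{pmatrix}A&-P\\ Q&-R\end{pmatrix}$$

a *Dale matrix extending $A$*. It is *reciprocal* if $Q=P^\top$ and $R=R^\top$. The matrix $T=\operatorname{diag}(\tau_1,\dots,\tau_k)$ holds the positive inhibitory time constants. The model of [9] is the case $T=I$.

Following [9], the *combinatorial code* $\mathcal C(W)$ consists of the sets $\{i\in\mathcal E: x_i^*>0\}$, taken over all fixed points $(x^*,y^*)$ for all inputs $b\ge0$. The *stable code* $\mathcal{SC}(W)$ uses only the asymptotically stable fixed points.

The *uninhibited set* $\mathcal E_U$ indexes the zero rows of $P$, and $\mathcal E_I=\mathcal E\setminus\mathcal E_U$. The graph $G_{\mathcal E}$ has an arc $i\to j$ whenever $A_{ji}>0$. The family $\operatorname{code}(G_{\mathcal E},\mathcal E_U)$ consists of those $\sigma\subset\mathcal E$ that contain all of their out-neighbors in $\mathcal E_U$.

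**Definition 2.1.** The network (1) is *globally stable* if for every $b\ge0$ there are a fixed point $z^*$ and constants $C,\gamma>0$ such that every solution $z=(x,y)$ in the nonnegative orthant satisfies $|z(t)-z^*|\le Ce^{-\gamma t}|z(0)-z^*|$.

A globally stable network has $\mathcal{SC}(W)=\mathcal C(W)$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\rho$ for the spectral radius. For $S\subset\mathcal E$, $A_S$ is a principal submatrix, and $\mathbb R^S$ is the space of vectors that vanish outside $S$. We make no genericity assumption.

## 3. The main results

All statements of this section are proved in Section 5.

### 3.1. The Frobenius norm bounds the number of inhibitory neurons

**Theorem 3.1.** *Let $A$ be an excitatory matrix and let $\tau_{\max}>0$. There are an integer*

$$k\le\|A\|_F^2$$

*and a nonnegative $n\times k$ matrix $B$ such that the network*

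$$W=\begin{pmatrix}A&-B\\ B^\top&0\end{pmatrix} \tag{2}$$

*is globally stable for all $\tau_1,\dots,\tau_k\in(0,\tau_{\max}]$. Moreover, $\|B\|$ is bounded above, and the rate $\gamma$ is bounded below, in terms of $\|A\|_F$ and $\tau_{\max}$ alone.*

The matrix $A$ need not be symmetric, and $\rho(A)$ may be arbitrarily large. The restriction to nonnegative inputs is essential. A strongly negative input silences the inhibitory neurons, so stability for inputs of both signs forces $\rho(A)<1$ (see [10]).

No other wiring gives a better bound, even with arbitrarily fast inhibition.

**Theorem 3.2.** *Let $K\ge1$ be an integer and let $F>K$. There is a symmetric excitatory matrix $A$ with $\|A\|_F^2=F$ and the following property. Every Dale matrix $W$ extending $A$ with fewer than $K$ inhibitory neurons has $\mathcal{SC}(W)\ne\mathcal C(W)$, for all time constants.*

Thus for non-integer $F$ the worst case over all $A$ with $\|A\|_F^2=F$ is exactly $\lfloor F\rfloor$. The answer is the same whether one asks for global stability or only for $\mathcal{SC}(W)=\mathcal C(W)$.

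### 3.2. Stabilizing a network without changing its code

Theorem 3.1 allows us to inhibit every excitatory neuron. We now keep the uninhibited set fixed.

**Theorem 3.3.** *Let $W$ be a Dale matrix extending $A$, with uninhibited set $\mathcal E_U$, and let $\tau_{\max}>0$.*

*(i) If $\rho(A_{\mathcal E_U})\ge1$, then no fixed point of (1) is asymptotically stable.*

*(ii) If $\rho(A_{\mathcal E_U})<1$, then some Dale matrix $W'$ extending $A$, with the same uninhibited set, is globally stable for all time constants in $(0,\tau_{\max}]$. It satisfies*

$$\mathcal{SC}(W')=\mathcal C(W')=\mathcal C(W)=\operatorname{code}(G_{\mathcal E},\mathcal E_U),$$

*and it has at most $|\mathcal E_I|$ inhibitory neurons. If all eigenvalues of the symmetric part of $A_{\mathcal E_U}$ are below one, then at most $\max\{1,\|A\|_F^2\}$ suffice.*

For symmetric $A$, the last hypothesis follows from $\rho(A_{\mathcal E_U})<1$. Part (ii) obtains the conclusion of the weak coupling theorem [9, Theorem 3.5] at any coupling strength, by changing only the inhibitory circuit. Part (i) shows that its spectral hypothesis cannot be weakened.

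### 3.3. The role of the excitatory spectrum

When $A$ has large eigenvalues, their cost is linear rather than quadratic.

**Theorem 3.4.** *Let $A$ be an excitatory matrix, and let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $(A+A^\top)/2$.*

*(i) For every $c\in[0,1)$ and $\tau_{\max}>0$, there is a network (2), globally stable for all time constants in $(0,\tau_{\max}]$, with*

$$k\le\frac{2}{1-c}\sum_i[\lambda_i-c]_+ .$$

*(ii) If $A$ is symmetric, then every globally stable reciprocal network extending $A$ satisfies*

$$k\ge\#\{i:\lambda_i\ge1\}\qquad\text{and}\qquad \sum_{j=1}^k\Big(1+|\lambda_1|+\frac1{\tau_j}\Big)\ge\sum_i[\lambda_i-1]_+ .$$

For example, let $A$ be symmetric with $\lambda_1\ge-1$. This holds for a Hebbian matrix, obtained by deleting the diagonal of a nonnegative Gram matrix whose diagonal entries are at most one. Fix a common time constant $\tau\ge1$, and let $k(A)$ be the least number of inhibitory neurons in a globally stable reciprocal network extending $A$. Taking $c=1/2$ gives

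$$\frac14\sum_{\lambda_i\ge1}\lambda_i\ \le\ k(A)\ \le\ 4\sum_{\lambda_i\ge1/2}\lambda_i .$$

### 3.4. The exact threshold for uniformly coupled networks

The *uniform* excitatory matrix of gain $\lambda>0$ has all off-diagonal entries equal to $\lambda/(n-1)$.

**Theorem 3.5.** *Fix $k\ge1$ and $\tau,\lambda>0$. Consider Dale networks that extend the uniform matrix of gain $\lambda$ and have $k$ inhibitory neurons with time constant $\tau$.*

*(i) If $\lambda<1+k(1+1/\tau)$, then for all large $n$ some such network is globally stable.*

*(ii) If $\lambda>1+k(1+1/\tau)$, then for all large $n$ no such network is globally stable.*

To illustrate, take $\lambda=10$. The two-population model without inhibitory self-coupling needs $\lambda<1+1/\tau$, so its inhibition must be more than nine times faster than its excitation. By Theorem 3.5, five differently wired inhibitory neurons are necessary and sufficient when $\tau=1$, and nine suffice for any $\tau$.

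## 4. Discussion

One inhibitory neuron suffices to produce the combinatorial code of a Dale network [9]. We have shown that making this code stable can take arbitrarily many, and that the worst-case number is governed by the Frobenius norm of the excitation.

In our construction each inhibitory mode holds one linear combination of excitatory rates close to its equilibrium value. The modes have widely separated gains. Intuitively, the resulting excitatory-inhibitory loops oscillate at different frequencies and cannot reinforce each other. A linear counterpart is stabilization by rotation [4], where a matrix of negative trace is stabilized by adding a skew-symmetric matrix. Here the skew-symmetric term must have low rank, obey Dale's law, and work for the nonlinear system at every input.

The construction has two limitations. First, its inhibitory weights grow at least exponentially with $k$, and we do not know whether such growth is necessary. Second, it relies on high gain, and we make no claim about models with synaptic delays or saturating inhibitory neurons. We also do not know a version of Theorem 3.4(ii) for non-reciprocal wiring.

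## 5. Proofs

We first choose the linear combinations that inhibition will control. Next we show that controlling them lets us replace $A$ by a matrix $\tilde A$ whose symmetric part has all eigenvalues below one. A Lyapunov function for $\tilde A$ then serves for the true network.

### 5.1. Background on nonnegative matrices and fixed points

We use two standard facts about a nonnegative square matrix $M$ [2, Chapters 2 and 6].

* **(M1)** $\rho(M)$ is an eigenvalue of $M$, with nonnegative left and right eigenvectors. Principal submatrices have spectral radius at most $\rho(M)$. If $\theta>\rho(M)$, then $(\theta I-M)^{-1}\ge\theta^{-1}I$ entrywise.
* **(M2)** If $\rho(M)<1$, there is a positive diagonal matrix $D$ such that all eigenvalues of the symmetric part of $DMD^{-1}$ are below one.

Part (b) of the next lemma is a case of [9, Theorem 3.4], proved here without genericity.

**Lemma 5.1.** *(a) If $\rho(A_{\mathcal E_U})\ge1$, no fixed point of (1) is asymptotically stable.*

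*(b) If $\rho(A_{\mathcal E_U})<1$, then $\mathcal C(W)=\operatorname{code}(G_{\mathcal E},\mathcal E_U)$, and each codeword occurs at a fixed point with $y>0$. In particular, some fixed point has all neurons active.*

*Proof.* (a) Let $v\ge0$ be a left eigenvector of $A_{\mathcal E_U}$ for its spectral radius, extended by zero to $\mathcal E$. Uninhibited neurons receive only nonnegative terms, so

$$\tfrac{d}{dt}(v\cdot x)\ge(\rho(A_{\mathcal E_U})-1)\,v\cdot x\ge0 .$$

Hence for $\delta>0$ the solution starting at $(x^*+\delta v,y^*)$ cannot converge to $(x^*,y^*)$.

(b) At a fixed point, an uninhibited out-neighbor of an active neuron is active. This gives one inclusion.

Conversely, let $\sigma\in\operatorname{code}(G_{\mathcal E},\mathcal E_U)$ and $\nu=\sigma\cap\mathcal E_U$. Put $x_i=0$ outside $\sigma$ and $x_i=1$ on $\sigma\cap\mathcal E_I$. By (M1), the equations $x_i-(Ax)_i=1$ for $i\in\nu$ have a positive solution $x_\nu$. Let $y=s\mathbf 1$ and $b_{\mathcal I}=y-Qx+Ry$. Let $b_i=(x-Ax+Py)_i$ on $\sigma$, and $b_i=0$ on $\mathcal E\setminus\sigma$.

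For large $s$ we have $b\ge0$. The net input is then negative on $\mathcal E_I\setminus\sigma$, and it is zero on $\mathcal E_U\setminus\sigma$ by the choice of $\sigma$. So $(x,y)$ is the required fixed point. ∎

### 5.2. Admissible chains

Let $H=(A+A^\top)/2$. Fix $\theta\in(0,1)$ and put $q(x)=\theta|x|^2-x\cdot Hx$. We use the same letter for a quadratic form and its symmetric bilinear form. The standard basis vectors are $\mathbf e_i$.

**Definition 5.2.** A *chain* of length $k\ge0$ consists of sets $S_1\subseteq\dots\subseteq S_k\subseteq S_{k+1}=\mathcal E$ and orthonormal vectors $w_j\in\mathbb R^{S_j}$, $1\le j\le k$, with $w_1\ge0$. It is *$\theta$-admissible* if $q$ is positive definite on each space

$$N_j=\{x\in\mathbb R^{S_j}:x\perp w_1,\dots,w_{j-1}\},\qquad 1\le j\le k+1 .$$

The counting in the next proof is a decrement argument for the Frobenius norm, in the spirit of [6].

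**Proposition 5.3.** *Let $\mathcal E=\mathcal E_U\sqcup\mathcal E_I$ be a partition such that $q$ is positive definite on $\mathbb R^{\mathcal E_U}$. There is a $\theta$-admissible chain with $S_1,\dots,S_k\subseteq\mathcal E_I$ and $k\theta^2\le\|A\|_F^2$. If $\mathcal E_U=\varnothing$, then also*

$$k(\theta-c)\le2\sum_i[\lambda_i-c]_+\qquad\text{for all }c\in[0,\theta).$$

*Proof. Construction.* We add neurons in batches. The neurons of $\mathcal E_I$ come one at a time, and $\mathcal E_U$, if nonempty, is the last batch. For every batch $\nu$, the form $q$ is positive definite on $\mathbb R^\nu$, because $q(\mathbf e_i)=\theta$.

Let $S$ be the set added so far. Let $N$ be the orthogonal complement in $\mathbb R^S$ of the vectors chosen so far. We maintain that $q$ is positive definite on $N$, starting from $S=\varnothing$.

To add a batch $\nu$, consider the quadratic form

$$\hat q(x)=\min_{z\in\mathbb R^\nu}q(x+z),\qquad x\in N .$$

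Diagonalize $\hat q$ in an orthonormal basis of $N$. Append to the chain each basis vector $w$ with $\hat q(w)\le0$, with $S$ as its set. The corresponding spaces $N_j$ lie in $N$, so $q$ is positive definite on them. If $N'$ is the span of the other basis vectors, then $q$ is positive definite on $N'\oplus\mathbb R^\nu$, which is the new $N$. After the last batch, $N=N_{k+1}$.

When the first vector is appended we have $N=\mathbb R^S$, and $\hat q$ has matrix

$$\theta I-\big(H_S+H_{S\nu}(\theta I-H_\nu)^{-1}H_{\nu S}\big).$$

By (M1), $\rho(H_\nu)<\theta$ and the bracket is a nonnegative matrix. So the lowest eigenvalue of $\hat q$ has a nonnegative eigenvector, which we take as $w_1$.

*The Frobenius bound.* For a batch $\{i\}\subset\mathcal E_I$ we have $\hat q(x)=q(x)-(\mathbf e_i\cdot Hx)^2/\theta$. This is a rank-one change of a positive definite form, so at most one vector $w_j$ is appended. If one is, put $\alpha=w_j\cdot Hw_j$ and $\beta=\mathbf e_i\cdot Hw_j$. Then $\hat q(w_j)\le0$ gives $\beta^2\ge\theta(\theta-\alpha)$.

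Let $\Pi_j$ be the orthogonal projection onto $\{w_1,\dots,w_j\}^\perp$, and let $H^{(j)}=\Pi_jH\Pi_j$. Since $\Pi_j\mathbf e_i=\mathbf e_i$,

$$\|H^{(j-1)}\|_F^2-\|H^{(j)}\|_F^2=\alpha^2+2|\Pi_jHw_j|^2\ge\alpha^2+2\beta^2\ge\theta^2+(\theta-\alpha)^2\ge\theta^2 .$$

Suppose that these batches produce $l$ vectors, and that the batch $\mathcal E_U$ produces $p$ more. The minimizer $z$ depends linearly on $x$. Hence the range of $\Pi_l$ contains a $p$-dimensional space on which $q\le0$. It follows that $H^{(l)}$ has $p$ eigenvalues that are at least $\theta$, so $\|H^{(l)}\|_F^2\ge p\theta^2$. Altogether $(l+p)\theta^2\le\|H\|_F^2\le\|A\|_F^2$.

*The spectral bound.* Let $\mathcal E_U=\varnothing$, and let $M$ be the positive semidefinite part of $H-cI$. If the batch $\{i\}$ produces $w_j$, then some unit vector $z\in\operatorname{span}(w_j,\mathbf e_i)$ has $q(z)\le0$. Therefore

$$\theta-c\le z\cdot Mz\le w_j\cdot Mw_j+M_{ii}.$$

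The $w_j$ are orthonormal and the corresponding $i$ are distinct. Summing gives $k(\theta-c)\le2\operatorname{tr}M$. ∎

The next lemma repeats the classical one-step completion of a partial positive definite matrix (see [7]).

**Lemma 5.4.** *Given a $\theta$-admissible chain, there are vectors $r_j$ vanishing on $S_j$, with $|r_j|\le2(k+2)(1+\|A\|)$, such that*

$$\tilde A=A+\sum_{j=1}^kr_jw_j^\top \tag{3}$$

*satisfies $x\cdot\tilde Ax\le\theta|x|^2$ for all $x$.*

*Proof.* Let $Y_j=\{w_1,\dots,w_j\}^\perp$. We choose $r_k,\dots,r_1$ in turn, so that

$$q_j(x)=q(x)-\sum_{l>j}(r_l\cdot x)(w_l\cdot x)$$

is positive definite on $Y_j$. This holds for $j=k$, since $Y_k=N_{k+1}$. The case $j=0$ is the required inequality.

Assume that it holds for some $j\ge1$. On $\mathbb R^{S_j}$ we have $q_j=q$, because $r_l$ vanishes on $S_j$ for $l>j$. Put $N'=N_j\cap w_j^\perp$, so that $Y_j=N'\oplus\mathbb R^{\mathcal E\setminus S_j}$. Choose $v\in N_j$ that is $q$-orthogonal to $N'$ and has $w_j\cdot v=1$. Then $Y_{j-1}=\mathbb Rv\oplus Y_j$. Define $r_j\in\mathbb R^{\mathcal E\setminus S_j}$ by

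$$r_j\cdot z=2q_j(v,z)\qquad\text{for } z\in\mathbb R^{\mathcal E\setminus S_j}.$$

For $x\in Y_j$ we get $q_{j-1}(v,x)=q_j(v,x)-\frac12r_j\cdot x=0$. Moreover $q_{j-1}=q_j$ on $Y_j$, and $q_{j-1}(v)=q(v)>0$. So $q_{j-1}$ is positive definite on $Y_{j-1}$.

It remains to bound $r_j$. The form $q_0$ agrees with $q$ on each of the $k+1$ orthogonal summands $\mathbb Rw_1,\dots,\mathbb Rw_k,Y_k$. Since $\sqrt{q_0}$ is a norm, $q_0(x)\le(k+1)(1+\|A\|)|x|^2$. Let $z$ vanish on $S_j$. Then $w_l\cdot z=0$ for $l\le j$, and $r_l\cdot w_j=0$ for $l\ge j$. Hence $r_j\cdot z=2(q-q_0)(w_j,z)$, and the bound follows. ∎

### 5.3. The inhibitory weights and a Lyapunov function

The vectors $w_2,\dots,w_k$ may have entries of both signs. The next lemma turns a chain into weights that obey Dale's law.

**Lemma 5.5.** *Consider a chain of length $k\ge1$, a set $\mathcal E_I\supseteq S_k$, and a number $L\ge1$. There is an $n\times k$ matrix $B$, positive on the rows in $\mathcal E_I$ and zero on the others, such that for $1\le j\le k$*

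$$|w_j\cdot x|\le CL^{j-k-1}\big(|B^\top x|+|x|\big)\quad\text{for all }x, \tag{4}$$

$$|B^\top z|\le CL^{k-j}|z|\quad\text{for all } z \text{ vanishing on } S_j. \tag{5}$$

*Here $C$ depends only on $k$.*

*Proof.* Let $u\ge0$ be a unit vector with support $\mathcal E_I$, and let $\bar w_j$ be the entrywise absolute value of $w_j$. Put

$$g=u+\sqrt k\sum_{j=2}^kL^{k+1-j}\bar w_j .$$

Let $\hat B$ have first column $L^{2k}w_1+g$, and $j$-th column $L^{k+1-j}w_j$ for $j\ge2$. Let $O$ be an orthogonal $k\times k$ matrix whose first row has all entries $1/\sqrt k$, and set $B=\hat BO$.

Since $w_1\ge0$ and $|O_{jl}|\le1$, we have $B_{il}\ge u_i/\sqrt k$. The rows outside $\mathcal E_I$ vanish.

We have $|B^\top x|=|\hat B^\top x|$, which gives (4) for $j\ge2$. For $j=1$, use $L^{2k}|w_1\cdot x|\le|B^\top x|+|g||x|$ and $|g|\le CL^{k-1}$. If $z$ vanishes on $S_j$, then it is orthogonal to $w_l$ and $\bar w_l$ for $l\le j$. All remaining coefficients are at most $CL^{k-j}$, which gives (5). ∎

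Let $\mathcal F$ be the set of maps $f(e)=(f_1(e_1),\dots,f_n(e_n))$ in which each $f_i$ is nondecreasing and 1-Lipschitz, with $f_i(0)=0$. By Lemma A.1, the network (2) is globally stable once the origin of

$$\dot x=-x+f(Ax-By),\qquad T\dot y=-y+B^\top x \tag{6}$$

is globally exponentially stable on $\mathbb R^{n+k}$ for every $f\in\mathcal F$.

Take any chain, with $B$ from Lemma 5.5. Take any vectors $r_j$ vanishing on $S_j$, and define $\tilde A$ by (3). Along a solution of (6), put

$$e=\tilde Ax-By,\qquad \varphi=f(e),\qquad d=f(Ax-By)-\varphi,\qquad h=y+\dot y .$$

Direct differentiation gives

$$
\begin{aligned}
\dot x&=-x+\varphi+d, &\qquad \dot e&=-e+\tilde A(\varphi+d)-Bh,\\
\dot y&=-y+h, & T\dot h&=-h+B^\top(\varphi+d).
\end{aligned} \tag{7}
$$

Let $\Phi(e)=\sum_i\int_0^{e_i}f_i$. Since $f\in\mathcal F$, we have $|\varphi|^2\le\varphi\cdot e$ and $0\le\Phi(e)\le\varphi\cdot e\le|e|^2$. Define

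$$\Lambda_0^2=|x|^2+|y|^2+|h|^2,\qquad \Lambda^2=\Lambda_0^2+\varphi\cdot e,\qquad V_0=\Phi(e)+\tfrac12h\cdot Th .$$

The function $V_0$ is of Lur'e–Postnikov type; compare [5, 12, 13]. It is built from $\tilde A$, although the dynamics use $A$. The next lemma shows that the discrepancy is small.

**Lemma 5.6.** *Suppose that all $\tau_j\le\tau_{\max}$. Then $|w_j\cdot x|=O(\Lambda_0/L)$ for every $j$, $|d|+|B^\top d|=O(\Lambda/L)$, and*

$$\dot V_0=\varphi\cdot\tilde A\varphi-\varphi\cdot e-|h|^2+O(\Lambda^2/L). \tag{8}$$

*The implied constants depend only on upper bounds for $k$, $\|A\|$, the $|r_j|$ and $\tau_{\max}$.*

*Proof.* Since $B^\top x=y+T(h-y)$, estimate (4) gives $|w_j\cdot x|=O(L^{j-k-1}\Lambda_0)$.

The Lipschitz bound gives $|d_i|\le\sum_j|(r_j)_i|\,|w_j\cdot x|$. Split each $d_i$ in proportion to the terms of this sum. This writes $d=\sum_jd^{(j)}$, where $d^{(j)}$ vanishes on $S_j$ and

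$$|d^{(j)}|\le|r_j|\,|w_j\cdot x|=O(L^{j-k-1}\Lambda).$$

By (5), $|B^\top d^{(j)}|=O(\Lambda/L)$. This proves the estimates on $d$.

Now compute $\dot V_0$ from (7). The terms $-\varphi\cdot Bh$ and $h\cdot B^\top\varphi$ cancel. What remains is (8), with error $\varphi\cdot\tilde Ad+h\cdot B^\top d$. ∎

**Proposition 5.7.** *Given a $\theta$-admissible chain, the network (2) with $B$ from Lemma 5.5 is globally stable for all time constants in $(0,\tau_{\max}]$, provided that $L$ is large enough. The required $L$ depends only on $\theta$ and on upper bounds for $k$, $\|A\|$ and $\tau_{\max}$. One may take $\gamma=(1-\theta)/(8+8\tau_{\max})$. For a chain of length zero, the same holds with no inhibitory neurons.*

*Proof.* Take the $r_j$ from Lemma 5.4. Put $\varepsilon=1-\theta$ and

$$V=V_0+\tfrac12|y|^2+\tfrac\varepsilon2|x|^2 .$$

We have $\varphi\cdot\tilde A\varphi\le\theta|\varphi|^2\le\theta\,\varphi\cdot e$. By (7) and Lemma 5.6,

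$$
\begin{aligned}
\dot V&\le-\varepsilon\,\varphi\cdot e-|h|^2-|y|^2+y\cdot h-\varepsilon|x|^2+\varepsilon\,x\cdot\varphi+O(\Lambda^2/L)\\
&\le-\tfrac\varepsilon2\Lambda^2+O(\Lambda^2/L).
\end{aligned}
$$

For large $L$ this is at most $-\varepsilon\Lambda^2/4$. Since $V\le(1+\tau_{\max})\Lambda^2$, we obtain $\dot V\le-2\gamma V$.

Both $e$ and $h$ are linear in $(x,y)$, so $V$ lies between two positive multiples of $|x|^2+|y|^2$. Hence the origin of (6) is globally exponentially stable at rate $\gamma$, and Lemma A.1 applies. If $k=0$, the same computation holds with $d=0$ and without $y$ and $h$. ∎

### 5.4. Proof of Theorem 3.1 and related results

*Proof of Theorem 3.1.* Choose $\theta\in(0,1)$, depending only on $\|A\|_F$, with $\|A\|_F^2/\theta^2<\lfloor\|A\|_F^2\rfloor+1$. Proposition 5.3 with $\mathcal E_U=\varnothing$ gives an admissible chain of length $k\le\lfloor\|A\|_F^2\rfloor$. Now apply Proposition 5.7. Since $\|A\|\le\|A\|_F$ and $\|B\|\le CL^{2k}$, the bounds on $\|B\|$ and $\gamma$ depend only on $\|A\|_F$ and $\tau_{\max}$. ∎

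*Proof of Theorem 3.2.* Choose $m\ge2$ with $Km/(m-1)<F$, and then $\lambda>1$ with $K\lambda^2m/(m-1)=F$. Let $A$ be the direct sum of $K$ uniform $m\times m$ matrices of gain $\lambda$. Then $\|A\|_F^2=F$. Let $W$ extend $A$ with $k<K$.

If $\rho(A_{\mathcal E_U})\ge1$, then $\mathcal{SC}(W)$ has no codewords by Lemma 5.1(a), whereas $b=0$ gives $\varnothing\in\mathcal C(W)$.

Otherwise $\mathcal E\in\mathcal C(W)$ by Lemma 5.1(b). The $\lambda$-eigenspace of $A$ has dimension $K>k$, so it contains some $v\ne0$ with $Qv=0$. Let $(x^*,y^*)$ be any fixed point with $x^*>0$. Then

$$(x^*+\delta e^{(\lambda-1)t}v,\ y^*)$$

solves (1) as long as $x^*+\lambda\delta e^{(\lambda-1)t}v>0$. So this fixed point is unstable, and $\mathcal E\notin\mathcal{SC}(W)$. ∎

*Proof of Theorem 3.3.* Part (i) is Lemma 5.1(a).

For (ii), suppose first that all eigenvalues of $H_{\mathcal E_U}$ are below one. Take $\theta$ as in the proof of Theorem 3.1, and larger than these eigenvalues. Proposition 5.3 gives an admissible chain with $k\le\|A\|_F^2$. Its vectors are orthonormal in $\mathbb R^{\mathcal E_I}$, so $k\le|\mathcal E_I|$. If $k=0$ and some $i\in\mathcal E_I$ exists, use instead the chain $S_1=\{i\}$, $w_1=\mathbf e_i$, which is also admissible. Proposition 5.7 gives a globally stable $W'$. Its uninhibited set is $\mathcal E_U$, by Lemma 5.5.

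In general, apply (M2) to $A_{\mathcal E_U}$, and extend $D$ by ones on $\mathcal E_I$. The previous case applies to $DAD^{-1}$ and yields a matrix $B$. Positive rescaling of the rates commutes with $[\cdot]_+$. So the network extending $A$ with $P=D^{-1}B$, $Q=B^\top D$ and $R=0$ is globally stable.

The equalities of codes follow from Lemma 5.1(b), applied to $W$ and $W'$. ∎

*Proof of Theorem 3.4.* For (i), apply Propositions 5.3 and 5.7 with $\mathcal E_U=\varnothing$. Since $k$ is an integer, the stated bound holds when $\theta$ is close enough to one.

For (ii), Lemma 5.1 gives a fixed point with all neurons active. Near it the system is linear, with matrix

$$J=\begin{pmatrix}A-I&-P\\ T^{-1}Q&-T^{-1}(I+R)\end{pmatrix},\qquad \operatorname{tr}J=-n-\sum_j\frac1{\tau_j}. \tag{9}$$

By global stability, all eigenvalues of $J$ have negative real part. For real $s$, the matrix

$$M(s)=\begin{pmatrix}I&0\\0&-T\end{pmatrix}(sI-J)=\begin{pmatrix}(s+1)I-A&P\\ P^\top&-(sT+I+R)\end{pmatrix}$$

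is symmetric. Let $\mu_1(s)\ge\dots\ge\mu_{n+k}(s)$ be its eigenvalues, and let $p=\#\{i:\lambda_i\ge1\}$.

For large $s$, exactly $n$ of the $\mu_m(s)$ are positive. Since $M(s)$ is nonsingular for $s\ge0$, the same holds at $s=0$. The form $M(0)$ is nonpositive on a $p$-dimensional space of vectors $(x,0)$. Hence $p\le k$.

Now let $k<m\le n$. For very negative $s$ we have $\mu_m(s)<0$. The form $M(\lambda_m-1)$ is nonnegative on an $m$-dimensional space of vectors $(x,0)$, so $\mu_m(\lambda_m-1)\ge0$. By continuity, $\mu_m(s_m)=0$ for some $s_m\le\lambda_m-1$. If a value $s$ occurs $r$ times among the $s_m$, then $\dim\ker(sI-J)\ge r$. So the $s_m$ are eigenvalues of $J$, counted with multiplicity. As all eigenvalues have negative real part,

$$\operatorname{tr}J\le\sum_{k<m\le n-p}(\lambda_m-1),$$

where the sum may be empty. Substitute (9), and use $-n=\sum_m(\lambda_m-1)$. This gives

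$$\sum_i[\lambda_i-1]_+\le\sum_j\frac1{\tau_j}+\sum_{m\le\min(k,n-p)}(1-\lambda_m)\le\sum_j\frac1{\tau_j}+k(1+|\lambda_1|).\qquad∎$$

### 5.5. Proof of Theorem 3.5

Put $a=\lambda/(n-1)$, so that $A=a(\mathbf 1\mathbf 1^\top-I)$.

*Proof of (ii).* By Lemma 5.1, a globally stable network has a fixed point with all neurons active. So all eigenvalues of the matrix $J$ in (9) have negative real part. Every nonzero $(x,0)$ with $Qx=0$ and $\mathbf 1\cdot x=0$ is an eigenvector of $J$ for $-1-a$. Remove $n-k-1$ copies of this eigenvalue. The remaining eigenvalues sum to

$$-n-k/\tau+(1+a)(n-k-1)=\lambda-1-k(1+1/\tau)-ak .$$

This is positive for large $n$, a contradiction. ∎

*Proof of (i).* Choose $\eta\in(0,1/\tau)$ with $\lambda<1+k(1+\eta)$. For large $n$ we can partition $\mathcal E$ into nonempty groups $\Gamma_0,\Gamma_1,\dots,\Gamma_k$ with

$$a|\Gamma_0|<1,\qquad a|\Gamma_j|<1+\eta\quad(1\le j\le k).$$

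Fix such an $n$. The constants below may depend on $n$, but not on $L$. For $1\le j\le k$ define

$$S_j=\Gamma_1\cup\dots\cup\Gamma_j,\qquad w_j=|\Gamma_j|^{-1/2}\mathbf 1_{\Gamma_j},\qquad r_j=-2a|\Gamma_j|^{1/2}\mathbf 1_{\mathcal E\setminus S_j}.$$

This chain need not be admissible, but Lemmas 5.5 and 5.6 apply to it. The $r_j$ cancel all terms between different groups in the quadratic form of $A$, so

$$\varphi\cdot\tilde A\varphi\le a\sum_{j=0}^k(\mathbf 1_{\Gamma_j}\cdot\varphi)^2. \tag{10}$$

Let $s=\mathbf 1_{\Gamma_0}\cdot x$ and $p=\mathbf 1_{S_k}\cdot x$. Let $\psi=\mathbf 1_{\Gamma_0}\cdot\varphi$ and $\chi=\mathbf 1_{S_k}\cdot\varphi$. Lemma 5.6 gives

$$p=O(\Lambda_0/L),\qquad \tilde Ax=as\mathbf 1-ax+O(\Lambda_0/L).$$

We correct $V_0$ by the two functions

$$V_1=\tau\,y\cdot h+\tfrac{1+\tau}2|y|^2,\qquad V_2=a\big(\tfrac12s^2-sp+\tfrac12|x|^2\big).$$

Use (7), Lemma 5.6 and the identity $\varphi\cdot By=\varphi\cdot\tilde Ax-\varphi\cdot e$. Up to errors $O(\Lambda^2/L)$,

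$$
\begin{aligned}
\dot V_1&=\tau|h|^2-(1+\tau)|y|^2-\varphi\cdot e+as(\psi+\chi)-a\,\varphi\cdot x,\\
\dot V_2&=a\big(-s^2+s\psi-s\chi-|x|^2+\varphi\cdot x\big).
\end{aligned}
$$

Let $V=V_0+\eta(V_1+V_2)$. By (8) and the inequality $2s\psi-s^2\le\psi^2$,

$$
\begin{aligned}
\dot V\le{}&\varphi\cdot\tilde A\varphi+\eta a\psi^2-(1+\eta)\,\varphi\cdot e\\
&-(1-\eta\tau)|h|^2-\eta(1+\tau)|y|^2-\eta a|x|^2+O(\Lambda^2/L).
\end{aligned}
$$

By (10) and the Cauchy–Schwarz inequality, the first two terms sum to at most $\kappa|\varphi|^2\le\kappa\,\varphi\cdot e$, where

$$\kappa=\max\{(1+\eta)a|\Gamma_0|,\ a|\Gamma_1|,\dots,a|\Gamma_k|\}<1+\eta .$$

Hence $\dot V\le-c\Lambda^2$ for some $c>0$ and all large $L$.

The quadratic form $\frac\tau2|h|^2+\eta V_1$ in $(y,h)$ is positive definite, since $\eta\tau<1+\tau$. Also $sp=O(\Lambda_0^2/L)$. So for large $L$ we have $c'\Lambda_0^2\le V\le C\Lambda^2$ with $c'>0$. As in Proposition 5.7, the origin of (6) is globally exponentially stable, and Lemma A.1 completes the proof. ∎

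## Appendix A. Reduction to stability of the origin

**Lemma A.1.** *Let $B\ge0$. Suppose that the origin of (6) is globally exponentially stable at rate $\gamma$ for every $f\in\mathcal F$. Then the network (2) is globally stable at rate $\gamma$.*

*Proof.* Fix $b\ge0$, and put $M=A-BB^\top$ and $b'=b_{\mathcal E}-Bb_{\mathcal I}$.

Suppose that $x=s[Mx]_+$ with $s\in[0,1]$. Then $(x,B^\top x)$ is an equilibrium of (6) for $f=s[\cdot]_+$, so $x=0$. It follows that the solutions of $x=s[Mx+b']_+$, $s\in[0,1]$, form a bounded set. Otherwise, normalizing an unbounded sequence of solutions and passing to a limit would give a unit solution with $b'=0$.

Schaefer's theorem states that a continuous map $g:\mathbb R^n\to\mathbb R^n$ has a fixed point if the solutions of $x=sg(x)$, $s\in[0,1]$, form a bounded set. So there is $x^*=[Mx^*+b']_+$. With $y^*=B^\top x^*+b_{\mathcal I}$, the point $(x^*,y^*)$ is a fixed point of the network.

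The nonnegative orthant is forward invariant. On it $B^\top x+b_{\mathcal I}\ge0$, so the inhibitory equation is linear. Therefore $(x-x^*,y-y^*)$ solves (6) with

$$f_i(t)=[t+c_i]_+-[c_i]_+,\qquad c=Ax^*-By^*+b_{\mathcal E}.$$

This $f$ belongs to $\mathcal F$, and the claim follows. ∎
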